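# Exact Convex Programming Approach to Free-Time Powered Descent Guidance with Variable Mass and Any Pointing Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum fuel powered descent in uniform gravity with free time of flight, variable mass, two-sided thrust bounds, and a thrust pointing cone of any half-angle. The position is confined to a convex set that is preserved by upward translation, such as a glide slope cone. Velocity constraints are excluded. Lossless convexification leaves the upper thrust bound nonconvex, and that bound is usually approximated. We give a continuous-time convex program that involves no approximation. If vertical thrust is allowed and the maximum thrust is at least the initial weight, then minimizing its value over the time of flight gives the exact optimal fuel, and an optimal max-min-max control can be recovered from its solution. If there is also no pointing constraint, its solution at each optimal time of flight is unique and needs no recovery. Nothing is assumed about contacts with the position constraint. For every half-angle below 90 deg, an example shows that no formulation jointly convex in the initial state can be exact in general when the time of flight is prescribed.

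## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal C$, $\mathcal K$ | set of allowed positions, cone of relaxed controls |
| $e_1$, $g=-\hat g e_1$ | upward unit vector, gravitational acceleration |
| $m$, $z$ | mass and its natural logarithm |
| $\hat n$, $\theta$ | axis and half-angle of the pointing cone |
| $r$, $T_c$ | position, net thrust |
| $t_f$; $t_1,t_2$ | time of flight; switching times |
| $u$, $\sigma$ | thrust acceleration and its slack variable |
| $\alpha$ | mass consumed per unit impulse |
| $\rho_1,\rho_2$ | minimum and maximum thrust |
| $\varphi$ | upper bound on the reciprocal of the final mass |

## I. Introduction

This paper concerns the extent to which minimum fuel pinpoint landing is a convex problem. The question matters for onboard guidance, where global optimality has to be obtained without an initial guess.

Açıkmeşe and Ploen [1] relaxed the lower thrust bound with a slack variable. Their main result, Lemma 1 of [1], states that every solution of the relaxed free-time problem solves the original one and has bang-bang thrust. Three issues remain.

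1. The relaxed problem is still nonconvex, because the upper thrust bound depends on the mass. The convex program in [1] uses Taylor approximations of the thrust bounds.
2. The proof contains no multipliers for the state constraints, so it does not cover trajectories on which they are active.
3. Pointing constraints are treated by a heuristic.

Later work extended the relaxation to minimum landing error [2], to pointing constraints [3], to active state constraints under system-theoretic conditions [4,5], and to discrete time [6]. To our knowledge, the first issue is not resolved in this literature. The tutorial [7] retains the Taylor approximations, [8] relinearizes iteratively, and [9] iterates on the nonconvex constraint itself.

The max-min-max form of the optimal thrust is known from the necessary conditions [10]. The closest result under constraints is due to Leparoux, Hérissé, and Jean [11]. For a glide slope and a vertical pointing cone with $\theta<\pi/2$, they show that optimal controls are max-min-max or max-singular-max. They exclude singular arcs for generic initial states over flat ground. These are necessary conditions, and they give neither a convex formulation nor uniqueness.

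We address the three issues together, for convex position constraints that are preserved by upward translation. The upper thrust bound is deleted. Two of its integrated consequences take its place, and both are convex when the reciprocal of the final mass is used as the cost. We prove the following.

- For a prescribed time of flight and final mass, feasibility is exactly a convex problem at every pointing angle. A singular arc is never needed (Theorem 1).
- If vertical thrust is allowed and the maximum thrust is at least the initial weight, a scalar search over one convex program solves the free-time problem exactly at every pointing angle (Theorem 2). This includes cones narrower than a half-space, where fixed-time convexification can be impossible (Example 1).
- Without a pointing constraint, the conclusions of Lemma 1 of [1] hold with arbitrary contacts. Moreover, every optimal control is max-min-max and is determined by its time of flight (Theorem 3).

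The proofs do not use the maximum principle, but they borrow three ideas. These are the single-crossing test for the convex order [12], the tangent-line construction of Chacon and Walsh [13] from Skorokhod embedding, and the selection of extremal controls by generic linear functionals [14]. The slack variable and the logarithmic mass come from [1], and the relaxed pointing constraint comes from [1,3].

Section II states the problem, and Sec. III gives the convex program and proves its exactness. Section IV treats uniqueness, Sec. V gives the resulting algorithm, Sec. VI presents two limiting examples, and Sec. VII concludes.

## II. Problem Formulation

Let $\hat g,\alpha>0$, $0<\rho_1<\rho_2$, $0<m_{\rm dry}<m_{\rm wet}$, $\|\hat n\|=1$, and $\theta\in[0,\pi]$. The value $\theta=\pi$ means that there is no pointing constraint. A subscript 1 on a vector denotes its vertical component. Throughout, $\mathcal C\subset\mathbb R^3$ is closed and convex with nonempty interior, and

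$$0\in\mathcal C\subset\{r:r_1\ge0\},\qquad \mathcal C+se_1\subset\mathcal C\quad\forall\,s\ge0 \tag{1}$$

The ground half-space and circular or polyhedral glide slope cones are examples. The initial position $r_0\in\mathcal C$ has positive altitude. Control constraints are understood almost everywhere (a.e.).

**Problem 1:** Maximize $m(t_f)$ over $t_f>0$ and measurable $T_c$, subject to

$$\ddot r=g+T_c/m,\qquad \dot m=-\alpha\|T_c\|,\qquad r(t)\in\mathcal C$$

$$\rho_1\le\|T_c\|\le\rho_2,\qquad \hat n^TT_c\ge\|T_c\|\cos\theta$$

$$r(0)=r_0,\quad\dot r(0)=\dot r_0,\quad m(0)=m_{\rm wet},\quad r(t_f)=\dot r(t_f)=0,\quad m(t_f)\ge m_{\rm dry}$$

□

Define the closed convex cone

$$\mathcal K=\{(u,\sigma):\|u\|\le\sigma,\ \hat n^Tu\ge\sigma\cos\theta\}$$

An integrable pair $(u,\sigma)$ on $[0,t_f]$ is *admissible* if it takes values in $\mathcal K$, and the solution of $\ddot r=g+u$ from $(r_0,\dot r_0)$ stays in $\mathcal C$ and ends at rest at the origin. The pair is *tight* if $\|u\|=\sigma$ a.e. Its mass history is

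$$z(t)=\ln m_{\rm wet}-\alpha\int_0^t\sigma\,ds,\qquad m=e^z$$

The relaxation of [1,3] then reads as follows.

**Problem 2:** Maximize $m(t_f)$ over $t_f$ and admissible pairs, subject to $\rho_1\le m\sigma\le\rho_2$ and $m(t_f)\ge m_{\rm dry}$. □

Through $T_c=mu$, the feasible points of Problem 1 are the tight feasible points of Problem 2. The constraint $\sigma\le\rho_2e^{-z}$ makes Problem 2 nonconvex even when $t_f$ is fixed.

We call $\bar\sigma$, with mass history $\bar m$, a *max-min-max profile* if $\bar m\bar\sigma=\rho_1$ on some $(t_1,t_2)$ and $\bar m\bar\sigma=\rho_2$ elsewhere. Any of the three arcs may be empty. A final mass $M>0$ corresponds to

$$t_2-t_1=L\triangleq\frac{M+\alpha\rho_2t_f-m_{\rm wet}}{\alpha(\rho_2-\rho_1)} \tag{2}$$

If $0\le L\le t_f$, each $t_1\in[0,t_f-L]$ gives one such profile.

## III. Convexification of Both Thrust Bounds

**Problem 3:** For given $t_f$, minimize $\varphi$ over admissible pairs and $0<\varphi\le1/m_{\rm dry}$, subject to

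$$\sigma(t)\ge\rho_1e^{-z(t)} \tag{3}$$

$$z(t)\ge\ln(m_{\rm wet}-\alpha\rho_2t)\quad\text{whenever }\alpha\rho_2t<m_{\rm wet} \tag{4}$$

$$z(t)-z(t_f)\le\ln\big(1+\alpha\rho_2(t_f-t)\varphi\big) \tag{5}$$

$$\Delta\triangleq z(t_f)+\ln\varphi\ge0 \tag{6}$$

□

Problem 3 is convex, jointly in its variables and the initial state. Constraint (4) is linear, and (3), (5), and (6) are exponential cone constraints. There is no pointwise upper bound on $\sigma$. Let $\Phi(t_f)$ be the infimum, with $\Phi=\infty$ if the problem is infeasible.

Integrating $\dot m\ge-\alpha\rho_2$ forward from $0$ gives (4), and integrating it backward from $t_f$ gives (5) with $\varphi=1/m(t_f)$. Thus every feasible point of Problem 2 is feasible for Problem 3 with $\Delta=0$.

**Theorem 1:** Let $\theta\in[0,\pi]$, $t_f>0$, and $M\ge m_{\rm dry}$. The following are equivalent.

1. Problem 1 has a feasible point with time of flight $t_f$ and final mass $M$.
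2. Problem 1 has such a point with a max-min-max profile.
3. Problem 3 has a feasible point with $\varphi=1/M$ and $z(t_f)=\ln M$.

In particular, the initial states for which these statements hold form a convex set. Problems 1 and 2 have the same optimal value, and if they are feasible, it is attained by a max-min-max solution of Problem 1.

A point of Problem 3 with $\Delta>0$ brakes as if the vehicle were lighter than it is. When $\theta<\pi/2$, the excess mass cannot be burned without producing a net force, and the point need not correspond to any landing at time $t_f$. The next assumption lets us remove the excess by changing the time of flight.

**Assumption 1:** $\hat n^Te_1\ge\cos\theta$ and $\rho_2\ge m_{\rm wet}\hat g$.

The minimum thrust may exceed the weight, so the vehicle need not be able to hover. The vehicle in [1] has $\rho_2\approx13.3$ kN and an initial weight of about $7.1$ kN.

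**Theorem 2:** Let $\theta\in[0,\pi]$, and let Assumption 1 hold. Then Problem 1 is feasible if and only if Problem 3 is feasible for some $t_f$. In that case the optimal final mass $M^*$ of Problem 1 satisfies

$$1/M^*=\min_{t_f>0}\Phi(t_f)$$

The minimizers of $\Phi$ are exactly the optimal times of flight of Problem 1. At each of them Problem 3 has a solution, and all of its solutions have $\Delta=0$.

The proofs have three parts. We choose a max-min-max profile, transfer the trajectory to that profile, and remove the remaining slack.

### A. Choice of the Thrust Profile

For positive integrable $\sigma,\bar\sigma$ on $[0,t_e]$, with logarithmic masses $z,\bar z$, define the *gap*

$$G(t)=\frac1\alpha\int_0^t(z-\bar z)\,ds=\int_0^t(t-s)(\bar\sigma-\sigma)\,ds$$

We say that $\bar\sigma$ *dominates* $\sigma$ if $\bar z(t_e)=z(t_e)$, $G\ge0$, and $G(t_e)=0$. This is the convex order between the measures $\sigma\,dt$ and $\bar\sigma\,dt$.

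**Lemma 1:** Let $(u,\sigma,\varphi)$ be feasible for Problem 3, and suppose that $\Delta=0$ or that Assumption 1 holds. Then there is an $h$ with

$$0\le h\le\tilde h\triangleq\frac{1-e^{-\Delta}}{\alpha\hat g}$$

such that the pair, extended by $(\hat ge_1,\hat g)$ on $(t_f,t_f+h]$, is admissible and its $\sigma$ is dominated by a max-min-max profile. The final mass is at least $\varphi^{-1}\exp(\Delta-1+e^{-\Delta})$. If $\Delta=0$, every max-min-max profile with final mass $1/\varphi$ and $G(t_f)=0$ dominates $\sigma$.

*Proof:* The extension holds the vehicle at the target, so it is admissible under Assumption 1. It may violate (3). For every $h\le\tilde h$,

$$m(t_f+h)=\varphi^{-1}e^{\Delta-\alpha\hat gh}\ge\varphi^{-1}\exp(\Delta-1+e^{-\Delta})\ge\varphi^{-1}$$

which gives the bound on the final mass.

Put $P(t)=m(t)+\alpha\rho_2t$ and $Q=\max_{[0,t_f]}P$. Constraint (5) says that $e^{-\Delta}m(t)\le\varphi^{-1}+\alpha\rho_2(t_f-t)$. Hence

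$$Q\le\varphi^{-1}+\alpha\rho_2t_f+m_{\rm wet}(1-e^{-\Delta})\le P(t_f+\tilde h)$$

where the second inequality uses $\rho_2\ge m_{\rm wet}\hat g$ if $\Delta>0$. Let $h_1\in[0,\tilde h]$ be the first value for which $P(t_f+h_1)=Q$. If $h_1>0$, Assumption 1 makes $P$ nondecreasing after $t_f$. By (3) and (4), every $t_e\in[t_f,t_f+h_1]$ satisfies

$$m_{\rm wet}\le P(t_f)\le P(t_e)\le Q\le m_{\rm wet}+\alpha(\rho_2-\rho_1)t_f$$

So (4) holds on the extension. Also, (2) with duration $t_e$ and final mass $m(t_e)$ gives $0\le L\le t_e$.

Consider the following continuous path of profiles, each on its own interval $[0,t_e]$ and with final mass $m(t_e)$. On the first leg, $t_2=t_e$, and $t_e$ increases from $t_f$ to $t_f+h_1$. On the second leg, $t_e=t_f+h_1$, and $t_1$ decreases to zero. Every profile on the path has these properties.

- On $[0,t_1]$, $m\ge\bar m$ by (4).
- On $[t_2,t_e]$, $m\le\bar m$. On the first leg this interval is the single point $t_e$. On the second leg, $\bar m+\alpha\rho_2t=Q\ge P$ there.
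- On $[t_1,t_2]\cap[0,t_f]$, $m-\bar m$ is nonincreasing by (3).
- On $[t_1,t_2]\cap[t_f,t_e]$, $z-\bar z$ is convex, because $z$ is affine and $\bar z$ is concave.

Since $z(t_2)\le\bar z(t_2)$, the last two properties show that once $z\le\bar z$ at a point of $[t_1,t_2]$, this remains true up to $t_2$. Thus $z-\bar z$ is first nonnegative and then nonpositive. Every profile on the path with $G(t_e)=0$ therefore dominates $\sigma$.

At the start of the path, $m-\bar m$ is nonincreasing on $[t_1,t_f]$ and vanishes at $t_f$. Hence $m\ge\bar m$ throughout, and $G(t_e)\ge0$. At the end of the path, $t_1=0$ and $z(0)=\bar z(0)$. Hence $z\le\bar z$ throughout, and $G(t_e)\le0$. The intermediate value theorem gives the required profile. If $\Delta=0$, then $h_1=0$, and the second leg contains all profiles with final mass $1/\varphi$. □

### B. Transfer of the Trajectory

**Lemma 2:** Let $(u,\sigma)$ be admissible on $[0,t_e]$ with $\sigma>0$, and let a bounded $\bar\sigma$ dominate $\sigma$. Then there is a $\bar u$ such that $(\bar u,\bar\sigma)$ is admissible. If every such pair is tight, then $(u,\sigma)$ is tight, and $u/\sigma$ is a.e. equal to a locally constant function on $\{G>0\}$.

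*Proof:* Extend all controls by zero to the real line, and put

$$Y(t)=(y,U)(t)=\int_{-\infty}^t(t-s)(u,\sigma)\,ds,\qquad \bar U(t)=\int_{-\infty}^t(t-s)\bar\sigma\,ds$$

Domination gives $U\le\bar U$, with equality outside $(0,t_e)$. Let $\mathcal S$ be the set of continuous maps $\tilde Y=(\tilde y,\tilde U)$ on $\mathbb R$ such that

- a) $\tilde Y=Y$ outside $(0,t_e)$;
- b) $\xi^T\tilde Y$ is convex for every $\xi$ in the dual cone of $\mathcal K$;
- c) $\tilde r(t)\triangleq r_0+\dot r_0t+gt^2/2+\tilde y(t)\in\mathcal C$ on $[0,t_e]$;
- d) $\tilde U\le\bar U$.

Then $Y\in\mathcal S$. By b), $\tilde U\pm w^T\tilde y$ is convex for every unit vector $w$, and by a), its slopes are uniformly bounded. Thus $\mathcal S$ is compact under uniform convergence.

Suppose that $\tilde U(t_0)<\bar U(t_0)$, and let $\ell$ be the tangent line of $\bar U$ at $t_0$. The set $\{\tilde U<\ell\}$ is an interval $(a,b)\subset(0,t_e)$ that contains $t_0$. Replace $\tilde Y$ on $[a,b]$ by its chord, and call this operation a *sweep*.

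A sweep preserves a) and b). It replaces $\tilde U$ by $\ell\le\bar U$ on $[a,b]$, so it preserves d) and strictly increases $\int_0^{t_e}\tilde U$. The new position on $[a,b]$ is the ballistic arc

$$\frac{b-t}{b-a}\,\tilde r(a)+\frac{t-a}{b-a}\,\tilde r(b)+\frac{\hat g}{2}(t-a)(b-t)\,e_1$$

which lies in $\mathcal C$ by convexity and (1). So c) is preserved as well.

Consequently, a maximizer of $\int_0^{t_e}\tilde U$ over $\mathcal S$ has $\tilde U=\bar U$. Convexity of $\bar U\pm w^T\tilde y$ then shows that $\tilde y$ has a Lipschitz derivative on all of $\mathbb R$. Let $\bar u$ be its second derivative. Property b) gives $(\bar u,\bar\sigma)\in\mathcal K$ a.e., property a) gives the boundary conditions, and c) gives the position constraint.

For the second claim, let $V(\tilde y)$ be the total variation of the derivative of $\tilde y$. A sweep replaces this derivative by its mean on $(a,b)$, so it does not increase $V$. Also, $V$ is lower semicontinuous under uniform convergence. We may therefore repeat the maximization over the elements of $\mathcal S$ on which $V$ is at most its value at any given $\tilde Y\in\mathcal S$. The resulting $\bar u$ is tight by hypothesis, so

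$$\int\sigma=\int\bar\sigma=\int\|\bar u\|\le V(\tilde y)\qquad\forall\,\tilde Y\in\mathcal S \tag{7}$$

Taking $\tilde Y=Y$ shows that $(u,\sigma)$ is tight. Next take the sweep of $Y$ at a point with $G(t_0)>0$. Then (7) becomes

$$\int_a^b\sigma\,dt\le\Big\|\int_a^b\frac{b-t}{b-a}\,u\,dt\Big\|+\Big\|\int_a^b\frac{t-a}{b-a}\,u\,dt\Big\|$$

This forces equality in the triangle inequality. Hence $u=\sigma d$ a.e. on $(a,b)$ for a constant unit vector $d$. □

### C. Removal of the Slack

**Lemma 3:** Let $F\subset[0,t_f]$ have positive measure. There is an interval $[c,c']$ containing half the measure of $F$ with the following property. Let $\chi=-1$ on $F\cap[c,c']$, $\chi=1$ on the rest of $F$, and $\chi=0$ elsewhere. Then $\int\chi=\int t\chi=0$, and $f(t)=\int_0^t(t-s)\chi\,ds$ is nonnegative, positive on $[c,c']$, and zero outside the convex hull of $F$.

*Proof:* Slide $[c,c']$ through $F$, keeping half the measure inside. The moment $\int t\chi$ varies continuously from a positive to a negative value. It therefore vanishes at a position with positive measure of $F$ on both sides. At that position, $f\ge0$ on $[0,c]$ and $f(c)>0$. The identity $f(t)=\int_t^{t_f}(s-t)\chi\,ds$ gives the same conclusions on $[c',t_f]$. On $[c,c']$, $f$ is concave. The two formulas for $f$ also give the claim about its support. □

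We use the following consequence of the theorems of Asplund and Šmulian ([15], Chaps. 2 and 5). Let $\mathcal U$ be a nonempty closed bounded convex subset of a separable Hilbert space. For every $\xi$ in a dense $G_\delta$ set, $\langle\xi,\cdot\rangle$ has a unique maximizer on $\mathcal U$, and every maximizing sequence converges to it in norm. We call such a $\xi$ *generic*.

**Lemma 4:** Let $\bar\sigma$ be a max-min-max profile, and suppose that $\mathcal U=\{u\in L^2:(u,\bar\sigma)\text{ is admissible}\}$ is nonempty. For generic $\xi\in L^2$, the maximizer of $\int\xi^Tu\,dt$ on $\mathcal U$ is tight.

*Proof:* The set $\mathcal U$ is closed, bounded, and convex. Suppose that the maximizer $u$ has $\|u\|<\bar\sigma$ on a set $E$ of positive measure. We first find an interval $I$, a set $F\subset E\cap I$ of positive measure, and a vector $w\ne0$ such that

$$(u\pm w,\bar\sigma)\in\mathcal K\ \text{ on }F,\qquad r(t)+sw\in\mathcal C\quad\forall\,t\in I,\ s\in[0,1] \tag{8}$$

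If the pointing inequality is strict on a part of $E$ with positive measure, or if $\hat n^Te_1=0$, a small positive multiple of $e_1$ works.

Otherwise, $\hat n^Tu=\bar\sigma\cos\theta$ a.e. on $E$, and $\hat n^Te_1\neq0$. On any level set of $\hat n^Tr$ we have $\hat n^T\ddot r=0$ a.e. Within $E$ this means $\bar\sigma\cos\theta=\hat g\,\hat n^Te_1\ne0$. This equation holds at only finitely many times, because $\bar\sigma$ is strictly increasing on each arc. Every level set therefore meets $E$ in a null set.

We can thus choose a density point $t_0$ of $E$ at which $\hat n^Tr(t_0)$ is neither the infimum nor the supremum of $\hat n^Tx$ over $x\in\mathcal C$. The plane through $r(t_0)$ normal to $\hat n$ then contains an interior point $x\ne r(t_0)$ of $\mathcal C$. For $t$ near $t_0$, the point $r(t)+x-r(t_0)$ is in $\mathcal C$. A small positive multiple of $x-r(t_0)$ therefore satisfies (8) on a subset of $E$ where the slack is bounded away from zero.

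Split $F$ into $N$ consecutive parts of equal measure. Apply Lemma 3 to each part and add the results, obtaining $\chi_N$ and $f_N\ge0$. The primitive of $\chi_N$ is bounded by $|F|/N$. Hence $\chi_N\to0$ weakly and $f_N\to0$ uniformly. By (8), $u+\chi_Nw\in\mathcal U$ for large $N$, and this sequence is maximizing. Its distance from $u$ is the constant $\|w\|\,|F|^{1/2}$, which contradicts genericity. □

### D. Existence and Exactness

*Proof of Theorem 1:* Statement 2 implies statement 1, which implies statement 3. If statement 3 holds, Lemma 1 gives a dominating profile with $h=0$. Lemma 2 gives an admissible pair with that profile, and Lemma 4 gives a tight one. This is statement 2. Statement 3 is jointly convex in the controls and the initial state, and it holds for every feasible point of Problem 2. This proves the claims about convexity and about the two optimal values.

For existence, consider the triples $(t_f,t_1,t_2)$ whose profile belongs to a feasible point of Problem 2. We claim that they form a compact set. The time $t_f$ is at most $(m_{\rm wet}-m_{\rm dry})/(\alpha\rho_1)$. It is bounded away from zero because $r_0\ne0$ and $\|u\|\le\rho_2/m_{\rm dry}$. Along a convergent sequence of triples, the profiles, extended by zero, converge in $L^2$. A subsequence of the controls converges weakly, and the corresponding positions and velocities converge uniformly. Since $\mathcal K$ and $\mathcal C$ are closed and convex, the limit is feasible. This proves the claim. The final mass is continuous on this compact set, so its maximum is attained. □

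*Proof of Theorem 2:* A feasible point of Problem 1 is feasible for Problem 3, and $\Phi(t_f)\le1/M^*$ at each optimal time of flight. Conversely, Lemmas 1, 2, and 4 turn any feasible point of Problem 3 into a feasible point of Problem 1 of duration $t_f+h$. The bound on its final mass gives

$$\varphi M^*\ge\exp(\Delta-1+e^{-\Delta})\ge1 \tag{9}$$

Hence $\min\Phi=1/M^*$.

Now let $\Phi(t_f)=1/M^*$, and take a minimizing sequence for Problem 3. The function $\Delta-1+e^{-\Delta}$ is strictly increasing and vanishes at zero. By (9), $\Delta\to0$, and so $h\to0$. The associated max-min-max landings have final masses tending to $M^*$. The compactness established above shows that $t_f$ is an optimal time of flight. An optimal landing of this duration solves Problem 3, and (9) forces $\Delta=0$ for every solution. □

## IV. Uniqueness Without a Pointing Constraint

In this section $\theta=\pi$, and Assumption 1 is not imposed.

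**Theorem 3:** Let $\theta=\pi$, and let $t_f$ be an optimal time of flight of Problem 1. There is exactly one pair $(u,\sigma)$ for which $(u,\sigma,1/M^*)$ is feasible for Problem 3 with $\Delta=0$. This pair is tight and has a max-min-max profile.

Consequently, every solution of Problem 2 solves Problem 1, is max-min-max, and is determined by its time of flight. If in addition $\rho_2\ge m_{\rm wet}\hat g$, this pair gives the unique solution of Problem 3 at $t_f$.

We first show that slack can always be converted into fuel.

**Lemma 5:** Let $\theta=\pi$. If a feasible point of Problem 2 has a max-min-max profile and is not tight, then it is not optimal.

*Proof:* Write $\Gamma=m\sigma$ and $M=m(t_f)$. Choose a density point $t_0\in(0,t_f)$ of a set on which the slack $\sigma-\|u\|$ is bounded away from zero. Choose $w$ so that $r(t)+w$ is interior to $\mathcal C$ for $t$ near $t_0$. Apply Lemma 3 to the part of this set near $t_0$, and add a small positive multiple of $\chi w$ to $u$. After this change, there is an interval $[a,b]\subset(0,t_f)$ on which $r$ is interior to $\mathcal C$, and the slack is bounded away from zero on a set $F\subset[a,b]$ of positive measure.

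For small $\varepsilon>0$, put

$$\kappa=1-\varepsilon,\qquad h=\frac{\varepsilon(m(b)-M)-\varepsilon^3}{\alpha\rho_2}>0,\qquad\psi(t)=b+\frac{t-b-h}{\kappa}$$

Define a new flight as follows. Keep $\Gamma$ on $[0,b]$. Use $\tilde\Gamma=\rho_2$ and $\tilde u=0$ on $[b,b+h]$. From $b+h$ until $\psi=t_f$, use

$$\tilde\Gamma=\Gamma\circ\psi,\qquad\tilde r=(1-\varepsilon^2)\kappa^2\,r\circ\psi$$

This last part stays in $\mathcal C$ because $0\in\mathcal C$, and it ends at rest at the origin. With the old quantities evaluated at $\psi(t)$, it has

$$\tilde m=m-\varepsilon(m-M)+\varepsilon^3,\qquad\tilde u=(1-\varepsilon^2)u-\varepsilon^2g$$

The requirement $\|\tilde u\|\le\tilde\Gamma/\tilde m$ therefore follows from

$$\frac{\sigma}{\tilde m}\big[\varepsilon(m-M)-\varepsilon^3\big]+\varepsilon^2(\sigma-\hat g)\ge0 \tag{10}$$

The function $\sigma$ is strictly increasing on its last arc, and its limit at $t_f$ exceeds $\hat g$. Otherwise we would have $\ddot r_1<0$, and hence $r_1<0$, just before touchdown. So $\sigma-\hat g$ has a positive lower bound on a terminal interval, where the $\varepsilon^2$ term in (10) outweighs the $\varepsilon^3$ term. On the remaining interval, $m-M$ has a positive lower bound, and the $\varepsilon$ term dominates. Thus (10) holds for small $\varepsilon$.

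Continue $\tilde r$ backward over $[b,b+h]$ with $\tilde u=0$. The resulting state at $b$ differs from the old one by $O(\varepsilon)$. The functions $1$ and $t$ are linearly independent on $F$. This difference can therefore be produced by adding to $u$, on $F$ only, an affine function of $t$ of size $O(\varepsilon)$. For small $\varepsilon$, the slack absorbs this change, and the position remains interior to $\mathcal C$ on $[a,b+h]$. The new flight is feasible for Problem 2 and has final mass $M+\varepsilon^3$. □

*Proof of Theorem 3:* Let $\mathcal O(t_f)$ be the set of pairs in the statement. It is convex and nonempty, and it contains every solution of Problem 2 of duration $t_f$.

*Step 1: Tightness.* By Lemma 1, each $(u,\sigma)\in\mathcal O(t_f)$ is dominated by a max-min-max profile $\bar\sigma$. For any such profile, every admissible $(\bar u,\bar\sigma)$ solves Problem 2 and is tight by Lemma 5. By Lemma 2, $(u,\sigma)$ is tight, and its direction is locally constant where the gap is positive. This holds at every optimal time of flight.

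*Step 2: If $\sigma\ne\bar\sigma$, some solution has a singular arc.* Suppose that $\sigma\ne\bar\sigma$. Then $t_1<t_2$, since otherwise (4) and (5) force $z=\bar z$. Because $G(t_f)=0$, the function $m-\bar m$ takes both signs. It is nonnegative on $[0,t_1]$, nonincreasing on $[t_1,t_2]$, and nonpositive on $[t_2,t_f]$. Hence it is positive somewhere in $[0,t_1]$ and negative somewhere in $[t_2,t_f]$. It follows that $0<t_1<t_2<t_f$ and that $G>0$ on $[t_1,t_2]$.

Fix a small $\eta>0$ and write $\eta=\eta_1+\eta_2$ with $\eta_1,\eta_2\ge0$. Obtain $\tilde m$ from $\bar m$ by taking the chord over $J=(t_1-\eta_1,t_2+\eta_2)$. The associated thrust $\tilde m\tilde\sigma$ on $J$ is a constant $\Gamma_0\in(\rho_1,\rho_2)$. We have $\tilde m\le\bar m$ when $\eta_1=0$ and $\tilde m\ge\bar m$ when $\eta_2=0$, with strict inequality on $J$. So some choice with $\eta_1,\eta_2>0$ gives $\int(\tilde z-\bar z)=0$.

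For this choice, $\tilde m-\bar m$ is first positive and then negative on $J$. Thus $\bar\sigma$ dominates $\tilde\sigma$, with a gap $\tilde G$ that is positive on $J$ and zero elsewhere. As $\eta\to0$, $\tilde G\to0$ uniformly. For small $\eta$ we therefore have $\tilde G\le G$, so $\tilde\sigma$ dominates $\sigma$.

Lemma 2 now gives a solution $(\tilde u,\tilde\sigma)$ of Problem 2. By Step 1 it is tight, and $\tilde u=\tilde\sigma d$ on $J$ for a constant unit vector $d$.

*Step 3: This singular arc is impossible.* Drop the tildes, choose $[a,b]\subset J$ with $a<b$, and put

$$\Lambda=\int_a^{t_f}(\sigma-d^Tu)\,dt\ge0$$

If $\Lambda=0$, then $u=\sigma d$ until touchdown, and $r_1\ge0$ forces $d_1>0$. In all cases there is a $\beta\ge0$ with $\Lambda+\beta\hat gd_1>0$. For small $\varepsilon>0$, put

$$\kappa=1-\varepsilon,\qquad t_f'=t_f-\beta\varepsilon,\qquad\psi(t)=t_f-\frac{t_f'-t}{\kappa},\qquad q=\kappa^2\,r\circ\psi$$

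Then $q\in\mathcal C$, $\ddot q=g+u\circ\psi$, and $q(t_f')=\dot q(t_f')=0$.

Fix a smooth function $\omega$ with values in $[0,1]$ that equals $0$ near $a$ and $1$ near $b$. Let $\hat r$ equal $r$ on $[0,a]$, $(1-\omega)r+\omega q$ on $[a,b]$, and $q$ on $[b,t_f']$. Then $\hat r\in\mathcal C$. Put $\hat u=\ddot{\hat r}-g$.

Since $r$ is smooth on $J$, we have $\hat u=\sigma d+O(\varepsilon)$ uniformly on $[a,b]$. Hence $\|\hat u\|-d^T\hat u=O(\varepsilon^2)$ there. Together with the boundary conditions, this gives

$$\int_a^{t_f'}(\|\hat u\|-d^T\hat u)=\kappa\Lambda+O(\varepsilon^2),\qquad\int_a^{t_f'}d^T\hat u=\int_a^{t_f}d^Tu-\beta\varepsilon\hat gd_1$$

Adding these equations,

$$\int_a^{t_f'}\|\hat u\|=\int_a^{t_f}\sigma-\varepsilon(\Lambda+\beta\hat gd_1)+O(\varepsilon^2)$$

Set $\hat\sigma=\|\hat u\|$ outside $[a,b]$ and $\hat\sigma=\|\hat u\|+\nu$ on $[a,b]$. Choose the constant $\nu$ so that the final mass is $M^*$. For small $\varepsilon$, $\nu$ is positive and $O(\varepsilon)$.

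On $[a,b]$, the thrust $\hat m\hat\sigma$ equals $\Gamma_0+O(\varepsilon)$. On $[b,t_f']$,

$$\hat\sigma=\sigma\circ\psi,\qquad\hat m=M^*\big((m\circ\psi)/M^*\big)^\kappa\le m\circ\psi$$

so the thrust lies between $\Gamma_0-O(\varepsilon)$ and $\rho_2$. Thus $(\hat u,\hat\sigma)$ solves Problem 2 and is not tight, contrary to Step 1. We conclude that $\sigma=\bar\sigma$.

*Step 4: Uniqueness.* Take two elements of $\mathcal O(t_f)$. Their midpoint is in $\mathcal O(t_f)$, so it has a max-min-max profile. On its first arc (4) is an equality, and on its last arc (5) is an equality. The two logarithmic masses therefore agree on these arcs. On its middle arc (3) is an equality, and strict convexity of $e^{-z}$ makes them agree there too. Thus the two elements have the same $\sigma$. Both elements and their midpoint are tight, so they have the same $u$.

The last assertion of the theorem follows from Theorem 2. □

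**Remark 1:** On a minimum thrust arc, $z>\ln(m_{\rm wet}-\alpha\rho_2t)$. There, the quadratic approximation in Eq. (34) of [1] strictly exceeds $\rho_1e^{-z}$. By Theorem 3, the approximate problem of [1] can therefore attain $M^*$ only with a flight at maximum thrust throughout. □

## V. Solution Algorithm

**Algorithm 1** (under Assumption 1):

1. Minimize $\Phi(t_f)$ over $0<t_f\le(m_{\rm wet}-m_{\rm dry})/(\alpha\rho_1)$. If $\Phi\equiv\infty$, no landing exists. Otherwise, take a solution $(u,\sigma,\varphi)$ of Problem 3 at a minimizer. If $\theta=\pi$, return $T_c=e^zu$.
2. Compute $L$ from (2) with $M=1/\varphi$. Solve the scalar equation $G(t_f)=0$ for $t_1\in[0,t_f-L]$.
3. With this profile fixed, maximize a generic linear functional over the admissible $\bar u$. Return $T_c=\bar m\bar u$. □

By Theorems 2 and 3 and Lemmas 1, 2, and 4, the output is a globally optimal solution of Problem 1. Step 3 is a convex program.

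**Remark 2:** The scalar minimization in step 1 must be global, and we do not claim that $\Phi$ is unimodal. At any prescribed $t_f$, a solution of Problem 3 with $\Delta=0$ certifies, by Theorem 1, that the program is exact at that time. □

## VI. Examples on the Role of the Hypotheses

### A. Prescribed Time of Flight with a Narrow Pointing Cone

**Example 1:** For every $\theta\in[0,\pi/2)$, there are data satisfying Assumption 1 for which the initial states that allow a landing at a prescribed time, with $m(t_f)\ge m_{\rm dry}$, form a nonconvex set. For these data, no program that is jointly convex in its variables and the initial state can be equivalent to the fixed-time problem.

*Proof:* Take $\hat n=e_1$, $\mathcal C=\{r_1\ge0\}$, $\alpha\rho_1t_f<m_{\rm wet}<\alpha\rho_2t_f$, and $\hat g\le\rho_1\cos\theta/m_{\rm wet}$. A landing from $r_0=He_1$, $\dot r_0=-We_1$ satisfies

$$W=\int_0^{t_f}(u_1-\hat g)\,dt,\qquad H=\int_0^{t_f}t\,(u_1-\hat g)\,dt \tag{11}$$

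For $a\in(0,t_f]$, let $c(t)=\cos\theta$ for $t<a$ and $c(t)=1$ otherwise. Put $p(t)=(t-a)c(t)$. Up to an additive constant, $H-aW$ equals $\int(t-a)u_1\,dt$. This is at most $\int p\sigma\,dt$, with equality only if $u_1=c\sigma$. Also,

$$\int p\sigma\,dt=p(0)\int\sigma\,dt+\frac1\alpha\int\dot p\,\big(z-z(t_f)\big)\,dt$$

Since $\dot p>0$, the unique maximizer for a given final mass is the min-max profile $\sigma_\tau$, which has the largest mass at every time. Here the switching time $\tau$ ranges over $(\tau_0,t_f]$, where $\tau_0>0$ corresponds to zero final mass. Put $\Psi(\tau)=\int p\sigma_\tau\,dt$.

Fix $\tau_1\in(\tau_0,t_f)$. For $a=t_f$ we have $\Psi(\tau_1)<\Psi(t_f)$, because $p<0$ and $\sigma_{\tau_1}\ge\sigma_{t_f}$, strictly after $\tau_1$. Fix an $a<t_f$ for which this inequality persists. As $\tau\downarrow\tau_0$, $\Psi(\tau)\to\infty$, because $\sigma_\tau$ stays bounded away from touchdown while its integral diverges.

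Let $\Psi^*$ be the maximum of $\Psi$ on $[\tau_1,t_f]$, attained at $\tau_2>\tau_1$. Let $\tau_3$ be the largest time below $\tau_1$ with $\Psi(\tau_3)=\Psi^*$. Choose $m_{\rm dry}$ to be the final mass of $\sigma_{\tau_3}$. Then $\Psi^*$ is the maximum of $\Psi$ over all available final masses.

The controls $u=c\sigma_\tau e_1$ define initial states $(H(\tau),W(\tau))$ through (11). They satisfy $\ddot r_1\ge0$, so the trajectories stay in $\mathcal C$. By Theorem 1, the states for $\tau_2$ and $\tau_3$ allow landings, and both maximize $H-aW$.

The function $W(\tau)$ is strictly decreasing, so the segment between these two states contains a point with $W=W(\tau_1)$. A landing from that point would also maximize $H-aW$. It would therefore have $u_1=c\sigma_\tau$ with $\Psi(\tau)=\Psi^*$. Its initial velocity would force $\tau=\tau_1$, whereas $\Psi(\tau_1)<\Psi^*$. Hence no such landing exists. □

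### B. A Speed Limit

The constraints allowed in [1] include a bound $\|\dot r\|\le\hat V$. The bang-bang conclusion of Lemma 1 of [1] is false for this constraint, so Theorem 3 cannot extend to it.

**Example 2:** Let $\theta=\pi$, $\mathcal C=\{r_1\ge0\}$, $\rho_1<m_{\rm dry}\hat g$, $m_{\rm wet}\hat g<\rho_2$, and $\dot r_0=-\hat Ve_1$. Consider the flight that descends vertically at speed $\hat V$ for a positive time and then brakes to rest at maximum thrust. Choose $r_0$ so that it stops at the target, and take $\hat V$ and the descent time small enough that its final mass $M_c$ is at least $m_{\rm dry}$. This flight is the only solution of Problem 2 with the speed limit. On its first arc, the thrust $m\hat g$ is strictly between the bounds.

*Proof:* Let $t_c$ be its duration. A competitor with final mass at least $M_c$ satisfies

$$\hat V+\hat gt_f=\int u_1\le\int\sigma\le\hat V+\hat gt_c$$

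so $t_f\le t_c$. At time $s$ before touchdown, its rate of descent is at most

$$\min\big\{\hat V,\ \alpha^{-1}\ln(1+\alpha\rho_2s/M_c)-\hat gs\big\}$$

This is at most the corresponding rate of the given flight, which is positive. Both rates integrate to the initial altitude. Hence $t_f=t_c$ and the rates agree. Equality in the first display then gives $u=\sigma e_1$. □

## VII. Conclusions

We have given a convex program for variable-mass powered descent in uniform gravity that treats both thrust bounds without approximation. It applies to convex position constraints preserved by upward translation, whatever the contacts. Under Assumption 1, a scalar search over this program solves the free-time problem exactly at every pointing angle. Without a pointing constraint, the optimal control is max-min-max and is unique for each optimal time of flight.

The following questions remain open here.

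1. All results are in continuous time. Error bounds for a discretization of Problem 3 are needed for onboard use.
2. A sweep need not preserve a speed limit, and Example 2 shows that a different family of thrust profiles would be required.
3. With a pointing constraint, we obtain an optimal max-min-max control but do not characterize when it is unique.
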